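# Limits of Rank Breaking and Additive Summaries for Thurstone Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the strengths of $n$ items from choices of one item out of $k$, when the data are first reduced to additive integer counters fixed in advance, as in rank breaking. Choices follow a Thurstone model with known noise. Comparison sets are drawn independently from a schedule that connects all items and is unknown to the estimator. Under the Luce choice model, $n(n-1)$ counters permit consistent estimation for every $k$.

We show that with Gaussian noise, the least number of counters that permits consistent estimation under every connected schedule is exactly $\binom nk+n-2$. Nothing is cheaper than recording the whole schedule and the point scores.

We then quantify the failure of rank breaking into comparisons of $d$ items, for strengths in $[-b,b]$ and unlimited data. For Gaussian noise and $2\le d<k$, the best achievable worst-case mean squared error tends to $b^2$ as $n$ grows, which is no better than ignoring the data. For any noise density other than the double-exponential, any fixed $d$ and any tolerance, the same holds within that tolerance for all $k$ outside a set of density zero. For $d=2$, small $b$, and noise satisfying two explicit conditions, the worst error over all $n$ and all schedules with normalized Fiedler value at least $\lambda\le1/2$ is of order $\min\{b^2,b^4/\lambda\}$.

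## 1. Introduction

We consider how far observed choices can be condensed before the strengths of the items can no longer be estimated. Each observation is a top-1 list: a comparison set of $k$ out of $n$ items, together with the item chosen from it. Contests with one winner and clicks on a displayed list produce such data. In a Thurstone choice model, the chosen item has the largest sum of a strength parameter and an independent noise variable. Gaussian noise gives Thurstone's model, and double-exponential noise gives the Luce choice model.

Vojnović and Yun (2017) bounded the error of the maximum likelihood estimator for a broad class of noise distributions. They noted that the log-likelihood may have as many as $\binom nk$ terms. They therefore studied two rank-breaking methods, which keep only $n(n-1)$ counts of how often one item was chosen over another. Both satisfy the same error bound as maximum likelihood up to a constant factor, but this was proved only for the Luce choice model.

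One might hope to remove this restriction by using a better estimator, by breaking into larger subsets, or by counting something else altogether. We examine all three possibilities, for estimators that see the counters and do not otherwise know the distribution of comparison sets. Our contributions are as follows.

We determine the exact number of additive counters needed under Gaussian noise (Theorem 2). Consistency under all connected schedules requires $\binom nk+n-2$ of them, and this many suffice. The same is true for arbitrarily small Gaussian contaminations of double-exponential noise (Corollary 4). The proof rests on the linear independence of products of Gaussian choice probabilities.

We show that the failure of rank breaking can be complete (Theorem 5). With Gaussian noise and many items, hiding one random loser from each comparison can make two nearly opposite parameter vectors indistinguishable. For every noise density other than the double-exponential, the same happens for most $k$ if a bounded number of losers is kept.

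We find the order of the irreducible error of breaking into pairs, in terms of algebraic connectivity (Theorem 6). This result assumes a small parameter range and two conditions on the noise, which the Gaussian, Laplace and uniform distributions satisfy for every $k\ge3$.

### 1.1 Related Work

The closest results concern which breakings make particular estimators consistent. Azari Soufiani et al. (2013) and Khetan and Oh (2016) treated the Plackett–Luce model. Azari Soufiani et al. (2014) and Zhao and Xia (2018) showed, for classes of symmetric noise distributions, that moment and composite likelihood estimators require uniform breaking of a full ranking. These estimators fit pair comparison probabilities to the counts. Their inconsistency does not imply that the counts are inadequate: for $n=k$, top-1 breaking loses no information. Our lower bounds apply to all estimators, and Theorem 2 applies to all choices of counters.

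McFadden (1978) proved that the Luce choice model can be estimated from the chosen item and a sample of rejected ones. Nerella and Bhat (2004) studied such sampling numerically for mixed logit models. Theorem 5 is a converse to McFadden's result among Thurstone models. It is in the tradition of Yellott's (1977) characterizations of the double-exponential distribution.

The device of absorbing a change of parameter into an unknown mixing distribution comes from the panel data literature; see Chamberlain (2010), Bonhomme (2012) and Davezies et al. (2020). We combine it with independent transversals of subspaces (Rado, 1942), a reduction formula of the kind given by Plackett (1954), and iterated integrals (Chen, 1977). The independence criterion that we use for these integrals is due to Deneufchâtel et al. (2011).

### 1.2 Organization of the Paper

Section 2 gives definitions and a key lemma. Section 3 treats general additive summaries, and Section 4 treats rank breaking. Section 5 discusses examples and scope, and Section 6 concludes. Background facts and the remaining proofs are in the appendices.

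## 2. Problem Formulation and Notation

Let $2\le k\le n$, and let $\mathcal S$ be the family of $k$-subsets of $\{1,\dots,n\}$. For $b>0$, let
$$\Theta=\Big\{\theta\in[-b,b]^n:\sum_i\theta_i=0\Big\}.$$
The noise has a known distribution function $F$ with density $f$. Item $i$ is chosen from $S$ with probability
$$p_{i,S}(\theta)=\int f(z)\prod_{j\in S\setminus\{i\}}F(z+\theta_i-\theta_j)\,dz .$$
We call $F$ *double-exponential* if $F(z)=\exp(-e^{-(z-z_0)/\beta})$ for some $z_0$ and $\beta>0$. In that case $p_{i,S}$ is proportional to $e^{\theta_i/\beta}$. We write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density.

**Schedules.** A *schedule* is a probability distribution $\mu$ on $\mathcal S$. Under the *instance* $(\theta,\mu)$, the observations $(S_t,y_t)$, $t=1,\dots,m$, are independent, and $(S,y)$ has probability $\mu_Sp_{y,S}(\theta)$.

Following Vojnović and Yun, the expected weighted-adjacency matrix has off-diagonal entries $n\sum_{S\supseteq\{i,j\}}\mu_S$. Let $L_\mu$ be its Laplacian and $\lambda_2(L_\mu)$ the second smallest eigenvalue. The *normalized Fiedler value* is
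$$\lambda(\mu)=\frac{\lambda_2(L_\mu)}{k(k-1)} .$$
The uniform schedule has $\lambda(\mu)=n/(n-1)$. A schedule is *connected* if $\lambda(\mu)>0$.

**Additive Summaries.** A *summary with $D$ counters* is a statistic
$$W_m=\sum_{t=1}^m\chi(S_t,y_t,\xi_t),$$
where $\chi$ takes values in $\mathbf Z^D$. The $\xi_t$ allow for randomization. They are independent and identically distributed, take finitely many values, and are independent of the data. The map $\chi$ and the law of $\xi_t$ may depend on $F,n,k,b$, but not on $m$ or the instance. An *estimator* is any function of $(m,W_m)$.

**Rank Breaking.** Let $2\le d<k$. The summary $\mathsf{ALL}_d$ has a counter $w_{i,T}$ for each $d$-set $T$ and each $i\in T$. An observation $(S,y)$ adds one to $w_{y,T}$ for every $T$ with $y\in T\subseteq S$. The summary $\mathsf{ONE}_d$ does so for one such $T$, drawn uniformly. The two summaries have proportional means. For $d=2$ they are the two methods of Vojnović and Yun.

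**Estimation Accuracy.** Let $\mathsf{MSE}(\widehat\theta,\theta)=\|\widehat\theta-\theta\|_2^2/n$. Fix a summary and a class of schedules. An estimator is *consistent* if it converges to $\theta$ in probability as $m\to\infty$, for each $\theta\in\Theta$ and each schedule in the class.

The *error floor* is the infimum of those $\epsilon$ for which some estimator has $\mathbf P[\mathsf{MSE}(\widehat\theta,\theta)>\epsilon]\to0$ under each of these instances. A positive floor excludes consistency. The estimator $\widehat\theta=0$ shows that the floor is at most $b^2$.

### 2.1 A Key Lemma

Two instances are *twins* for a summary if they give positive probability to the same observations and give $\chi$ the same mean. Each of our lower bounds is a construction of twins.

**Lemma 1.** *If $(\theta,\mu)$ and $(\theta',\mu')$ are twins, then the error floor over any class containing $\mu$ and $\mu'$ is at least $\mathsf{MSE}(\theta,\theta')/4$.*

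The proof is in Appendix B.

## 3. General Additive Summaries

**Theorem 2.** *Suppose that the noise is Gaussian, $2\le k\le n$ and $b>0$.*

*(i) There is a summary with $D$ counters that admits a consistent estimator over all connected schedules if and only if*
$$D\ge\binom nk+n-2 .$$

*(ii) If $D+1\le\eta\binom{n-1}{k-1}$ with $\eta<1/2$, then no summary with $D$ counters admits a consistent estimator, even over the schedules with $\lambda(\mu)\ge1-2\eta$.*

We make three remarks before the proof.

First, consider a pseudo log-likelihood that is a sum of terms, each a counter multiplied by a function of $\theta$. Its maximizer can be consistent over all connected schedules only if there are at least $\binom nk+n-2$ terms.

Second, part (ii) shows that good connectivity does not restore consistency. It applies to pair counts whenever $k\ge4$ and $n$ is large.

Third, integrality is used only in Lemma 1. For real-valued $\chi$ the same twins exist, so no continuous function of $W_m/m$ is consistent.

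**Proof of Theorem 2.** The main ingredient is the following lemma, proved in Appendix C.

**Lemma 3.** *For Gaussian noise and any $\mathcal I\subseteq\mathcal S$, the $k^{|\mathcal I|}$ functions*
$$\theta\mapsto\prod_{S\in\mathcal I}p_{y(S),S}(\theta),\qquad y(S)\in S,$$
*are linearly independent on the hyperplane $\sum_i\theta_i=0$.*

This fails for the Luce choice model. For example, with $k=2$, the two cyclic outcomes on a triangle are equally likely.

*Sufficiency.* Record the number of occurrences of all sets but one, and the point scores (numbers of wins) of all items but one. The two omitted numbers are determined by $m$.

For connected $\mu$, the expected scores $\sum_{S\ni i}\mu_Sp_{i,S}(\theta)$ determine $\theta\in\Theta$. Indeed, let $\theta'\ne\theta$, and let $A$ be the proper subset of items on which $\theta'-\theta$ is largest. For every $S$, the probability that the winner is in $A$ is at least as large under $\theta'$ as under $\theta$. Since $f>0$, it is strictly larger when $S$ meets both $A$ and its complement, and some such $S$ has $\mu_S>0$.

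Let $\widehat\theta$ minimize over $\Theta$ the distance between the observed scores divided by $m$ and the expected scores under the empirical schedule. It is consistent by the law of large numbers, continuity, and compactness of $\Theta$.

*Necessity.* Fix a summary, and define
$$a_{S,y}=(1,\mathbf E\chi(S,y,\xi))\in\mathbf R^{D+1},\qquad V_S=\operatorname{span}\{a_{S,y}:y\in S\},\qquad v_S(\theta)=\sum_{y\in S}p_{y,S}(\theta)a_{S,y}.$$
All choice probabilities are positive. Two instances are therefore twins if their schedules have equal supports and $\sum_S\mu_Sv_S(\theta)=\sum_S\mu'_Sv_S(\theta')$.

Call $\mathcal I\subseteq\mathcal S$ *free* if there are linearly independent vectors $x_S\in V_S$, $S\in\mathcal I$. In that case some maximal minor of $[x_S]$ is nonzero. By multilinearity, the same minor of $[v_S(\theta)]$ is a nontrivial linear combination of the products in Lemma 3. It is thus a nonzero analytic function on the hyperplane. There are finitely many families, so there is a nonempty $U\subseteq\Theta$, open in the hyperplane, such that
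$$\{v_S(\theta):S\in\mathcal I\}\text{ is linearly independent for all free }\mathcal I\text{ and all }\theta\in U.\tag{1}$$

Suppose that $D<\binom nk+n-2$. There are two cases.

*Case 1: $\mathcal S$ is free.* The instances with $\theta\in U$ and strictly positive $\mu$ form an open set of dimension $\binom nk+n-2$. The mean of $\chi$ maps this set continuously into $\mathbf R^D$. By invariance of domain, two distinct instances have the same image. If they had $\theta=\theta'$, then (1) would give $\mu=\mu'$. Hence they are twins with $\theta\ne\theta'$.

*Case 2: $\mathcal S$ is not free.* A single set is free, so $n>k$. Call a minimal non-free family a *circuit*. Let $\mathcal C$ be a circuit, $S\in\mathcal C$ and $\theta\in U$. By (1), the vectors $v_{S'}(\theta)$, $S'\in\mathcal C\setminus\{S\}$, are independent. Since $\mathcal C$ is not free, their span contains $V_S$. Thus, for any union $\mathcal J$ of circuits,
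$$\operatorname{span}\{v_S(\theta):S\in\mathcal J\}=\sum_{S\in\mathcal J}V_S\qquad\text{for all }\theta\in U.\tag{2}$$

Let $\mu$ be positive on $\mathcal J$. Let $\theta'$ be close to $\theta$, with $v_S(\theta')=v_S(\theta)$ for all $S$ in the support of $\mu$ outside $\mathcal J$. Then $\sum_S\mu_S(v_S(\theta)-v_S(\theta'))$ is a small vector in the space (2). A basis of that space chosen among the $v_S(\theta)$, $S\in\mathcal J$, remains a basis near $\theta$. The small vector therefore equals $\sum_{S\in\mathcal J}\delta_Sv_S(\theta')$ with small coefficients. Its first coordinate gives $\sum_S\delta_S=0$. Hence $(\theta',\mu+\delta)$ is a twin of $(\theta,\mu)$.

Apply this with $\mathcal J=\mathcal C$ and an item $i$ that belongs to some set of $\mathcal C$. Let $\mu$ be uniform on $\mathcal C\cup\{S:i\notin S\}$, which is connected. Obtain $\theta'$ by increasing $\theta_i$ slightly and recentering. Sets that avoid $i$ are unaffected, so we get twins with $\theta\neq\theta'$. In both cases, Lemma 1 completes the proof of (i).

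For (ii), let $\mathcal J$ be the union of all circuits. Its complement is free, so it has at most $D+1$ members. Let $\mu$ be uniform on $\mathcal J$. The Laplacian of a clique on $k$ items has norm $k$. The sum of these Laplacians over $\mathcal S$ has second eigenvalue $n\binom{n-2}{k-2}$. Therefore
$$\lambda(\mu)\ge\frac{n\left[n\binom{n-2}{k-2}-k(D+1)\right]}{k(k-1)\binom nk}\ge\frac n{n-1}-\frac{k\eta}{k-1}>1-2\eta .$$
The construction above gives a twin $(\theta',\mu')$ for every $\theta'$ close enough to $\theta\in U$. By continuity, $\lambda(\mu')>1-2\eta$ as well. ∎

The next corollary applies, in particular, when $F_0$ is double-exponential.

**Corollary 4.** *Let $F_0$ be a distribution function that extends to a bounded analytic function on a strip around the real axis. For given $n$ and $k$, Theorem 2 holds with $F=(1-t)F_0+t\Phi$ for all but finitely many $t\in(0,1]$.*

**Proof.** The proof of Theorem 2 uses only positivity of $f$, analyticity of the choice probabilities, and Lemma 3. The first two hold for every $t\in(0,1]$. For each $\mathcal I$, Lemma 3 gives $k^{|\mathcal I|}$ points at which the matrix of values of the products is nonsingular when $t=1$. Its determinant is a nonzero polynomial in $t$, so it has finitely many roots. ∎

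## 4. Rank-Breaking Methods

Theorem 2 does not say how large the error floor is. We now determine it for rank breaking, first over all connected schedules and then under a bound on the Fiedler value.

### 4.1 Connected Schedules

Let $\mathcal E_{d,k,n}$ be the error floor of either $\mathsf{ALL}_d$ or $\mathsf{ONE}_d$ over all connected schedules.

**Theorem 5.** *Let $b>0$ and $d\ge2$.*

*(i) If $F$ is double-exponential, then $\mathcal E_{d,k,n}=0$ for all $n\ge k>d$.*

*(ii) If $F$ is Gaussian, then $\lim_{n\to\infty}\mathcal E_{d,k,n}=b^2$ for every $k>d$.*

*(iii) Suppose that $F$ has a density and is not double-exponential. For every $\eta>0$ there is a set $\mathcal K$ of positive integers with $\sum_{k\in\mathcal K}1/k<\infty$ such that*
$$\liminf_{n\to\infty}\mathcal E_{d,k,n}\ge(1-\eta)b^2\qquad\text{for all }k>d\text{ outside }\mathcal K.$$

The proof is in Appendix D. In the twins it constructs, all but a bounded number of items belong to a strong class or a weak class, and the twins exchange these classes. The deduced comparisons thus cannot reliably tell which class is the strong one. For $\mathsf{ONE}_d$, they have exactly the same distribution under both instances, for every $m$.

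### 4.2 Schedules with a Given Fiedler Value

Let $k\ge3$, and define
$$\alpha_1=\int f^2F^{k-2}\,dz,\qquad\alpha_2=\int f^3F^{k-3}\,dz .$$
The first is the quantity $\partial p_k(\mathbf 0)/\partial x_1$ that governs the bounds of Vojnović and Yun. We use two conditions.

**B1** The density $f$ has bounded variation.

**B2** $\alpha_2\ne2k\alpha_1^2$.

Condition B2 ensures that the odds between two items depend on the other items in the set, at second order in the strengths. Let $\mathcal E_n(\lambda)$ be the error floor of either $\mathsf{ALL}_2$ or $\mathsf{ONE}_2$ over the schedules with $\lambda(\mu)\ge\lambda$.

**Theorem 6.** *Under B1 and B2, there are $b_0,c,C>0$, depending only on $F$ and $k$, such that for $0<b\le b_0$ and $0<\lambda\le1/2$,*
$$c\min\Big\{b^2,\frac{b^4}{\lambda}\Big\}\le\mathcal E_n(\lambda)\le C\min\Big\{b^2,\frac{b^4}{\lambda}\Big\},$$
*where the upper bound holds for all $n$ and the lower bound for infinitely many $n$.*

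The proof is in Appendix E. For $\lambda=1/2$, one of the twins has the uniform schedule, and the other reweights each set by a factor between $1/2$ and $3/2$.

## 5. Discussion of Results

Table 1 covers the four noise distributions considered by Vojnović and Yun. All four satisfy B1. The entries are derived in Appendix F.

**Table 1.** Condition B2, for every $k\ge3$, at unit scale.

| Noise | $\alpha_1$ | $\alpha_2$ | B2 |
|---|---|---|---|
| Double-exponential | $1/k^2$ | $2/k^3$ | fails |
| Gaussian | $\int\phi^2\Phi^{k-2}$ | less than $2k\alpha_1^2$ | holds |
| Laplace | $\frac{1-2^{1-k}}{k(k-1)}$ | $\frac{2(1-k2^{1-k})}{k(k-1)(k-2)}$ | holds |
| Uniform on a unit interval | $1/(k-1)$ | $1/(k-2)$ | holds |

For the last three models and small $b$, breaking into pairs has a floor of order $b^4$ on well-connected schedules. Once $\lambda$ falls to order $b^2$, it improves on ignoring the data by at most a constant factor in the worst case.

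Two assumptions limit the scope of our lower bounds. The schedule must be unknown: if it is known and $f>0$, the proof of Theorem 2 shows that point scores suffice. The summary must also be additive and fixed in advance. The bounds do not apply to stochastic gradient methods, whose updates depend on the current estimate.

## 6. Conclusion

Under unknown connected schedules, consistent estimation needs at most $n(n-1)$ counters in the Luce choice model and exactly $\binom nk+n-2$ in the Gaussian model. The Luce choice model is also the only Thurstone model for which breaking into comparisons of a fixed size permits consistent estimation for all $k$ and $n$. We have not determined the number of counters needed for Laplace or uniform noise, nor whether the exceptional set in Theorem 5(iii) can always be taken finite.

## References

H. Azari Soufiani, W. Chen, D. C. Parkes and L. Xia. Generalized method-of-moments for rank aggregation. *NIPS*, 2013.

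H. Azari Soufiani, D. C. Parkes and L. Xia. Computing parametric ranking models via rank-breaking. *ICML*, 2014.

R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

S. Bonhomme. Functional differencing. *Econometrica*, 80:1337–1385, 2012.

G. Chamberlain. Binary response models for panel data: identification and information. *Econometrica*, 78:159–168, 2010.

K.-T. Chen. Iterated path integrals. *Bulletin of the AMS*, 83:831–879, 1977.

L. Davezies, X. D'Haultfœuille and M. Mugnier. Fixed effects binary choice models with three or more periods. arXiv:2009.08108, 2020.

M. Deneufchâtel, G. H. E. Duchamp, Hoang Ngoc Minh and A. I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. arXiv:1101.4497, 2011.

A. Khetan and S. Oh. Data-driven rank breaking for efficient rank aggregation. *JMLR*, 17(193):1–54, 2016.

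D. McFadden. Modeling the choice of residential location. *Transportation Research Record*, 673:72–77, 1978.

S. Nerella and C. R. Bhat. Numerical analysis of effect of sampling of alternatives in discrete choice models. *Transportation Research Record*, 1894, 2004.

R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

M. Vojnović and S.-Y. Yun. Parameter estimation for Thurstone choice models. arXiv:1705.00136, 2017.

J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15:109–144, 1977.

Z. Zhao and L. Xia. Composite marginal likelihood methods for random utility models. *ICML*, 2018.

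## Appendix A. Background Material

**Local Limit Theorem** (Bhattacharya and Ranga Rao, 1976, Section 22). Let $X_t$ be independent and identically distributed, with finite support in $\mathbf Z^r$ whose differences generate $\mathbf Z^r$. Let $g$ be the centered Gaussian density with the covariance of $X_1$. Then, uniformly in $z\in\mathbf Z^r$,
$$m^{r/2}\,\mathbf P[X_1+\dots+X_m=z]-g\big((z-m\mathbf EX_1)/\sqrt m\big)\to0 .$$

**Invariance of Domain.** No nonempty open subset of $\mathbf R^q$ has a continuous injection into $\mathbf R^D$ if $D<q$.

**Zeros in a Half-Plane.** Suppose that a function is analytic and polynomially bounded on $\operatorname{Re}z>1/2$. If it vanishes on a set of positive integers whose reciprocals have infinite sum, then it is identically zero. To see this, divide by a power of $z+1$, map the half-plane onto the disc, and apply the Blaschke condition (Rudin, 1987, Theorem 15.23).

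## Appendix B. Proof of Lemma 1

The increment $\chi$ has the same finite support under both instances. Subtract one support point, and take coordinates in the lattice generated by the differences. If this lattice is trivial, the two laws of $W_m$ coincide. Otherwise the local limit theorem applies to both, with the same centering and with positive Gaussian densities $g$ and $g'$. Riemann sums over bounded sets give
$$\liminf_{m\to\infty}\sum_z\min\{\mathbf P[W_m=z],\mathbf P'[W_m=z]\}\ge\int\min\{g,g'\}>0 .$$

If $\epsilon<\mathsf{MSE}(\theta,\theta')/4$, the events $\mathsf{MSE}(\widehat\theta,\theta)\le\epsilon$ and $\mathsf{MSE}(\widehat\theta,\theta')\le\epsilon$ are disjoint. Their probabilities under the respective instances therefore cannot both tend to one. ∎

## Appendix C. Proof of Lemma 3

By scaling, take $F=\Phi$. We restrict $\theta$ to a line and express the choice probabilities as iterated integrals.

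Consider a finite set of positive numbers $s$, called *letters*, and let $e_s(\tau)=s\phi(s\tau)$. For words $\omega$ in these letters, define
$$I_\emptyset=1,\qquad I_{s\omega}(\tau)=\int_0^\tau e_s(x)I_\omega(x)\,dx .$$
The product rule gives the shuffle formula: $I_\omega I_{\omega'}$ is the sum of $I_{\omega''}$ over all interleavings $\omega''$ of $\omega$ and $\omega'$, counted with multiplicity.

**Lemma 7.** *The functions $I_\omega$ are linearly independent.*

**Proof.** Let $K$ be the field of quotients of finite sums $\sum_\gamma P_\gamma(\tau)e^{-\gamma\tau^2}$, with real $\gamma$ and real polynomials $P_\gamma$. It is closed under differentiation.

We claim that no nontrivial real combination $\sum_sc_se_s$ has an antiderivative in $K$. Otherwise $\sum_sc_s(1-\Phi(s\tau))$ belongs to $K$. As $\tau\to\infty$, each nonzero element of $K$ has the form $R(\tau)e^{-\gamma\tau^2}(1+O(e^{-\epsilon\tau^2}))$, with $R$ rational and $\epsilon>0$. Comparing with the term of smallest $s$ with $c_s\neq0$, we find that $(1-\Phi(x))/\phi(x)$ equals a rational function up to an exponentially small error. Its asymptotic series $\sum_{j\ge0}(-1)^j(2j-1)!!\,x^{-2j-1}$ diverges everywhere, whereas that of a rational function converges for large $x$. This proves the claim.

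The rest is the argument of Deneufchâtel et al. (2011, Theorem 1). Suppose that $\sum_\omega g_\omega I_\omega=0$ is a nontrivial relation over $K$. Choose one with the least maximal word length $r$ and, subject to this, the fewest words of length $r$. Clearly $r\ge1$. Normalize so that one such word, $s_0\omega_0$, has coefficient one.

Differentiation gives a relation in which $I_\omega$ has coefficient $g_\omega'+\sum_se_sg_{s\omega}$. It has fewer words of length $r$, so it is trivial. Hence $g_\omega$ is constant whenever $\omega$ has length $r$, and $-g_{\omega_0}'=\sum_sg_{s\omega_0}e_s$. This contradicts the claim. ∎

**A Recursion for Choice Probabilities.** For disjoint sets of items $A\neq\emptyset$ and $B$, let $\bar\theta_A$ be the mean strength in $A$, and define
$$J_{A,B}(\theta)=\mathbf E\prod_{v\in B}\Phi(Y-\theta_v),\qquad Y\sim N(\bar\theta_A,1/|A|).$$
Then $J_{A,\emptyset}=1$ and $J_{\{i\},S\setminus\{i\}}=p_{i,S}$. Put $c_A=\sqrt{|A|/(|A|+1)}$.

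The density of $Y$ multiplied by $\phi(y-\theta_v)$ equals $c_A\phi(c_A(\bar\theta_A-\theta_v))$ times the density of $N(\bar\theta_{A\cup\{v\}},1/(|A|+1))$. Also, $J_{A,B}$ depends only on the differences $\bar\theta_A-\theta_v$. Along the line $\theta=\tau u$ we therefore have
$$\frac d{d\tau}J_{A,B}=\sum_{v\in B}s_{A,v}\,\phi(s_{A,v}\tau)\,J_{A\cup\{v\},B\setminus\{v\}},\qquad s_{A,v}=c_A(\bar u_A-u_v).\tag{3}$$

On the hyperplane, the linear forms $\bar u_A-u_v$ are nonzero and pairwise non-proportional, except that $s_{\{i\},j}=-s_{\{j\},i}$. Choose $u$ there so that the numbers $|s_{A,v}|$ are positive and, apart from this exception, distinct. These are our letters. Each has a well-defined *level* $|A|$ and *base* $A\cup\{v\}$.

Integrating (3) repeatedly expresses $p_{i,S}(\tau u)$ as a real combination of the $I_\omega$ with words of length at most $k-1$. There is one word of length $k-1$ for each ordering $(i,v_1,\dots,v_{k-1})$ of $S$. Its letters are $|s_{\{i\},v_1}|,|s_{\{i,v_1\},v_2}|,\dots$, of levels $1,2,\dots,k-1$, and its coefficient is $\pm1$. Such a word determines $S$ by its last letter and $\{i,v_1\}$ by its first.

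**Independence of the Products.** Since $\sum_yp_{y,S}=1$, replacing $p_{\min S,S}$ by the constant $1$ is an invertible linear change of the factors. It thus suffices to prove independence of the products $\prod_{S\in\mathcal I'}p_{y(S),S}$, where $\mathcal I'\subseteq\mathcal I$ and $y(S)\ne\min S$.

Suppose that there is a nontrivial relation. Among the products that occur in it, take one with the most factors, say $\prod_{t=1}^rp_{y_t,S_t}$. Let $\omega_t$ be the word of an ordering of $S_t$ that begins with $y_t,\min S_t$. Expand the relation by the shuffle formula, and consider the coefficient of the concatenation $\omega_1\cdots\omega_r$.

This word has length $r(k-1)$. It can arise only from a product of $r$ factors, each contributing a word of full length. Its levels are $1,\dots,k-1$ repeated $r$ times, which forces the interleaving to use up one factor before starting the next. Thus each $\omega_t$ comes from a single factor $p_{y,S}$. Its last letter gives $S=S_t$. Its first gives $y\in\{y_t,\min S_t\}$, so $y=y_t$.

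Only the chosen product contributes, and it does so with multiplier $\pm1$. This contradicts Lemma 7. ∎

## Appendix D. Proof of Theorem 5

Let
$$\bar w_{ij}=\sum_{S\supseteq\{i,j\}}\mu_Sp_{i,S}(\theta).\tag{4}$$
For either summary, $m^{-1}\sum_{T\supseteq\{i,j\}}w_{i,T}$ converges to a known multiple of $\bar w_{ij}$. Under double-exponential noise, $\bar w_{ij}/\bar w_{ji}=e^{(\theta_i-\theta_j)/\beta}$ for every pair that is compared. Connectivity then gives (i).

For the other parts, we show that any small ambiguity can be amplified.

**Lemma 8.** *Suppose that, on some finite set of items, $\mathsf{ALL}_d$ has twins $(\vartheta,\nu)$ and $(\vartheta',\nu')$ with connected schedules. Suppose also that $\vartheta'-\vartheta$ is not constant, and that the entries of each of $\vartheta,\vartheta'$ lie in an interval of length $\rho<b/3$. Then $\liminf_n\mathcal E_{d,k,n}\ge(b-3\rho)^2$.*

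**Proof.** Choose items $u,v$ with $\epsilon=(\vartheta'_v-\vartheta'_u)-(\vartheta_v-\vartheta_u)>0$. Since $\epsilon\le2\rho$, there is an integer $R\geq1$ with $h=R\epsilon/4\in(b-3\rho,b-2\rho]$. Take $R$ disjoint copies of the item set, indexed by $l=0,\dots,R-1$. Give item $i$ of copy $l$ the two strengths
$$\theta_{i,l}=\vartheta_i-\vartheta_u+h-l\epsilon/2,\qquad\theta'_{i,l}=\vartheta'_i-\vartheta'_u-h+l\epsilon/2 .$$
These have absolute value at most $b-\rho$. In copy $l$, the difference $\theta'-\theta$ equals $-2h+l\epsilon$ at $u$ and $-2h+(l+1)\epsilon$ at $v$.

We add two kinds of comparison sets.

1. For $1\le l<R$, add one set consisting of $v$ in copy $l-1$, $u$ in copy $l$, and $k-2$ new items with the same two strengths as that $u$.
2. Split all remaining items into two groups whose sizes differ by at most one, with strengths $(\theta_i,\theta'_i)=(h,-h)$ and $(-h,h)$, respectively. Add all $k$-subsets of the first group enlarged by $u$ of the first copy. Do the same for the second group enlarged by $v$ of the last copy.

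On each added set, $\theta'-\theta$ is constant, so the two parameter vectors give the same choice probabilities.

Let $\mu$ put mass $1/(2R)$ on each copy according to $\nu$, and spread the other half uniformly over the added sets. Define $\mu'$ in the same way from $\nu'$. Both schedules are connected, and the instances are twins for both summaries. The averages of $\theta$ and $\theta'$ are $O(1/n)$, so after recentering both lie in $\Theta$ for large $n$. Finally, $\mathsf{MSE}(\theta,\theta')\to4h^2$, and Lemma 1 applies. ∎

For (ii), choose $n_0$ with $d\binom{n_0}d<\binom{n_0}k$. The proof of Theorem 2, with $n_0$ items and parameter bound $\rho/2$, gives the twins required by Lemma 8. Letting $\rho\to0$ proves (ii).

**Instances with Two Classes.** Take a high class and a low class, each of at least $k$ items, whose strengths differ by $\Delta>0$. Draw a *type* $j\in\{0,\dots,k\}$ with probability $\nu_j$, and then a uniform comparison set with $j$ high items. Let $G(z)=F(z-\Delta)$. For $j<k$, a given low item in the set wins with probability
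$$p_j^-=\int G^jF^{k-j-1}\,dF .$$
The winner is high with probability $P_j=1-(k-j)p_j^-$, and we put $P_k=1$.

By symmetry, the mean of $w_{i,T}$ depends only on the class of $i$ and the number $s$ of high items in $T\setminus\{i\}$. For $\mathsf{ALL}_d$, the total means per observation, for high and low $i$ respectively, are
$$\sum_j\nu_jP_j\binom{j-1}s\binom{k-j}{d-1-s},\qquad\sum_j\nu_j(1-P_j)\binom js\binom{k-j-1}{d-1-s}.$$
Each product of binomial coefficients is a polynomial in $j$ of degree $d-1$. The mean of the summary is therefore determined by the inner products of $\nu$ with the $2d$ vectors
$$(j^s)_{j=0}^k,\qquad(j^sP_j)_{j=0}^k,\qquad s=0,\dots,d-1.\tag{5}$$

**Lemma 9.** *Suppose that $F$ is not double-exponential. For every sufficiently small $\Delta>0$, the set $\mathcal K$ of those $k$ for which the vectors (5) are linearly dependent satisfies $\sum_{k\in\mathcal K}1/k<\infty$.*

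This lemma implies (iii). Let $Q(u)=\inf\{z:F(z)\ge u\}$. Take $\Delta<b/3$ small enough for Lemma 9 to apply, with $(b-3\Delta)^2\ge(1-\eta)b^2$ and $G(Q(1/2))>0$. The last condition makes all choice probabilities positive, for every $k$ and every gap up to $\Delta$.

For $k\notin\mathcal K$, the matrix with rows (5) has full row rank and is continuous in the gap. Given positive weights $\nu$ and a gap $\Delta'<\Delta$ close to $\Delta$, there are therefore positive weights $\nu'$ with the same inner products. The row of ones ensures that they sum to one. These instances are twins, and Lemma 8 applies with $\rho=\Delta$.

**Proof of Lemma 9.** Suppose that the sum diverges for some $\Delta$ with $G(Q(1/2))>0$. In Steps 1–3 we show that, for some $\gamma>1$,
$$F(Q(u)-\Delta)=u^\gamma\qquad\text{for all }0<u<1.\tag{6}$$

*Step 1: extension to real set sizes.* The function $B(j,l)=\int G^jF^{l-1}dF$ is analytic for $\operatorname{Re}j,\operatorname{Re}l>0$, and $|B(j,l)|\le1/\operatorname{Re}l$. For $x=(x_0,\dots,x_{2d})$ and $1\le a\le2d$, put
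$$j_a=x_0+\dots+x_{a-1},\qquad l_a=x_a+\dots+x_{2d}.$$
Let $\Gamma(x)$ be the determinant whose row $a$ consists of $j_a^s$ and $j_a^sl_aB(j_a,l_a)$, for $0\le s<d$.

Since $1-P_j=(k-j)B(j,k-j)$, the function $\Gamma$ vanishes at all positive integer vectors whose sum is in $\mathcal K$. Apply the half-plane fact of Appendix A to $x_0$, with the other variables fixed at positive integers. Then apply it to each of the other variables in turn. It follows that $\Gamma(x)=0$ for all positive real $x$.

Thus, for every integer $k\ge1$, the functions $j^s$ and $j^s(k-j)B(j,k-j)$, $s<d$, are linearly dependent on $0<j<k$. Hence $B(j,k-j)$ is rational in $j$ on that interval, with denominator of degree at most $d$.

*Step 2: a constraint as $k\to\infty$.* For $v>0$, define
$$\zeta(v)=-\log G(Q(e^{-v}))-v .$$
This function takes values in $(0,\infty]$ and is right-continuous, and $\zeta(v)+v$ is nondecreasing. For $x\ge0$, let
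$$H_k(x)=\int_{\{\zeta>x\}}ke^{-kv}\,dv .$$
The substitution $F=e^{-v}$ gives $kB(j,k-j)=\int_0^\infty ke^{-kv}e^{-j\zeta(v)}dv$. The Laplace transform of $H_k$ is therefore $(1-kB(j,k-j))/j$ for $0<j<k$. By analyticity it is rational for all $j>0$, with denominator of degree at most $d+1$.

It follows that the right-continuous function $H_k$ solves a homogeneous linear differential equation with constant coefficients, of order at most $d+1$. Thus $H_k$ is analytic. As it is nonincreasing with $H_k(0)=1$, it is also positive. Its translates span a space of dimension at most $d+1$, so
$$\det\big[H_k(x+(a+a')h)\big]_{a,a'=0}^{d+1}=0\qquad\text{for }x\ge0,\ h>0 .$$

Let $\psi(x)=\inf\{v:\zeta(v)>x\}$. It is finite, nondecreasing and right-continuous, and $\psi(0)=0$. Right-continuity of $\zeta$ gives $-k^{-1}\log H_k(x)\to\psi(x)$. No single term can dominate a vanishing determinant. Hence, for all $x\ge0$ and $h>0$,
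$$\sum_{a=0}^{d+1}\psi\big(x+(a+\pi(a))h\big)\text{ is minimized by at least two permutations }\pi.\tag{7}$$

*Step 3: $\zeta$ is linear.* First, $\psi$ is continuous. Suppose that it jumps from $v_0$ to $v_1>v_0$ at $x_0>0$. Take $x=x_0-(d+3/2)h$ and let $h\to0$. For the reversal $\pi(a)=d+1-a$, the sum in (7) tends to $(d+2)v_0$. Every other permutation has $a+\pi(a)>d+1$ for some $a$, so its sum has limit at least $(d+1)v_0+v_1$. This contradicts (7).

Next, $\zeta$ is nondecreasing. Otherwise $\zeta(v_2)<x_0:=\sup_{v\le v_2}\zeta(v)$ for some $v_2$, and $x_0\le\zeta(v_2)+v_2$ is finite. Then $\psi(x)\le v_2$ for $x<x_0$, while right-continuity of $\zeta$ gives $\psi(x_0)>v_2$. This would be a jump.

Consequently $H_1=e^{-\psi}$, so $\psi$ is analytic. If $\psi''$ were nonzero somewhere, then $\psi$ would be strictly convex or strictly concave on an interval. Place all arguments in (7) in that interval. Exchanging two values of $\pi$ shows that the unique minimizer is the reversal in the convex case and the identity in the concave case. Both contradict (7).

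Hence $\psi(x)=cx$, where $c>0$ because $\zeta(\log2)<\infty$. Thus $\zeta(v)=v/c$, which is (6) with $\gamma=1+1/c$.

*Step 4: identification of $F$.* If the lemma fails, then (6) holds along a sequence $\Delta\to0$. Suppose that $F$ equals $u_0\in(0,1)$ on an interval longer than such a $\Delta$. Letting $u\downarrow u_0$ in (6) gives $u_0=u_0^\gamma$, which is impossible. So $F$ is strictly increasing on the interval $\{0<F<1\}$, and $F(z-\Delta)=F(z)^\gamma$ there.

This interval is closed under subtracting $\Delta$, so it is unbounded below. A finite upper endpoint $z_1$ would give $F(z_1-\Delta)=1$, so the interval is all of $\mathbf R$.

Let $\Lambda=\log(-\log F)$. The shifts $\Delta$ for which $\Lambda(z-\Delta)-\Lambda(z)$ is constant in $z$ form a closed subgroup of $\mathbf R$. It has arbitrarily small positive elements, so it is $\mathbf R$. The continuous function $\Lambda$ is then affine, and $F$ is double-exponential, a contradiction. ∎

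## Appendix E. Proof of Theorem 6

All implicit constants depend only on $F$ and $k$. By B1, $f$ is bounded.

**Upper Bound.** Condition B1 gives $\int|f(z+s)-f(z)|\,dz=O(|s|)$, so the choice probabilities have Lipschitz gradients. Thus
$$p_{i,S}(\theta)=\frac1k+\alpha_1\sum_{j\in S}(\theta_i-\theta_j)+O(b^2).$$
For small $b$, this gives $p_{i,S}\ge1/(2k)$ and $\log(p_{i,S}/p_{j,S})=k^2\alpha_1(\theta_i-\theta_j)+O(b^2)$.

With $\bar w_{ij}$ as in (4), the ratio $\bar w_{ij}/\bar w_{ji}$ lies between the smallest and largest of the ratios $p_{i,S}/p_{j,S}$. Hence, for every pair that is compared,
$$Y_{ij}:=\frac{\log(\bar w_{ij}/\bar w_{ji})}{k^2\alpha_1}=\theta_i-\theta_j+O(b^2).$$

Put $q_{ij}=\bar w_{ij}+\bar w_{ji}$. These weights sum to $k-1$ over $i<j$, and $q_{ij}\ge k^{-1}\sum_{S\supseteq\{i,j\}}\mu_S$. Let $\theta+\delta$ minimize $\sum_{i<j}q_{ij}(Y_{ij}-x_i+x_j)^2$ subject to $\sum_ix_i=0$, omitting pairs of weight zero. Least squares is an orthogonal projection, so
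$$\frac{(k-1)\lambda}n\|\delta\|_2^2\le\sum_{i<j}q_{ij}(\delta_i-\delta_j)^2\le\sum_{i<j}q_{ij}(Y_{ij}-\theta_i+\theta_j)^2=O(b^4).$$
The same fit computed from the observed counts converges almost surely to $\theta+\delta$. The floor is thus $O(b^4/\lambda)$, and it is always at most $b^2$.

**Lower Bound.** We first quantify the ambiguity in the two-class instances of Appendix D. For $d=2$, the mean of the summary is determined by four totals, indexed by the classes of the winner and the loser. Type $0$ contributes only to low–low, and type $k$ only to high–high. For $0<j<k$, the high–low and low–high contributions are $j(k-j)p_j^+$ and $j(k-j)p_j^-$, where $p_j^+=P_j/j$.

The $4\times4$ matrix of contributions of types $0,1,2,k$ therefore has determinant equal to a fixed nonzero multiple of $p_1^+p_2^--p_2^+p_1^-$. For $s=1,2$, let
$$m_s=k\int(F-G)^sF^{k-1-s}\,dF .$$
By dominated convergence, $m_s/\Delta^s\to k\alpha_s$ as $\Delta\to0$. We have $kp_1^-=1-m_1$ and $kp_2^-=1-2m_1+m_2$, so
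$$2k(p_1^+p_2^--p_2^+p_1^-)=m_2-2m_1^2+m_1m_2=k(\alpha_2-2k\alpha_1^2)\Delta^2+o(\Delta^2).$$
By B2, the inverse of the matrix has norm $O(\Delta^{-2})$ for small $\Delta$.

Start from two classes of equal size, gap $b$, and the uniform schedule. Its type weights $\nu_j$ are at least $1/\binom{2k}k$. Changing the gap to $b\pm\epsilon$, with $\epsilon\le b/2$, changes the four totals by $O(\epsilon)$. They are restored by changing $\nu_0,\nu_1,\nu_2,\nu_k$ by $O(\epsilon/b^2)$. Total mass is preserved, because the four contributions of each type sum to $k-1$.

Hence there is $c_1>0$ such that, for small $b$ and $\epsilon\le c_1b^2$, either change of gap is concealed by reweighting the sets by factors in $[1/2,3/2]$.

Now take an even number $R$ of groups, each of size $g\ge k$, so that $n=Rg$. Let $\mu$ choose $l\in\{1,\dots,R-1\}$ uniformly, and then a uniform $k$-subset of groups $l$ and $l+1$. On group $l$, put
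$$\theta_i=(-1)^l\frac b2,\qquad\theta'_i=\theta_i+\epsilon\Big(l-\frac{R+1}2\Big),\qquad\epsilon=\min\Big\{c_1b^2,\frac bR\Big\}.$$
Both vectors lie in $\Theta$. Adjacent groups have gap $b$ under $\theta$ and $b\pm\epsilon$ under $\theta'$. Reweighting separately for each $l$ gives a twin $(\theta',\mu')$ with $\mu'\ge\mu/2$, and hence $\lambda(\mu')\ge\lambda(\mu)/2$. Moreover,
$$\mathsf{MSE}(\theta,\theta')=\frac{\epsilon^2(R^2-1)}{12}\ge\frac1{16}\min\{c_1^2b^4R^2,b^2\}.\tag{8}$$

It remains to bound $\lambda(\mu)$. Let $x$ have zero sum and group means $\bar x_l$. Let $\Sigma_l$ be the sum of squared deviations of $x$ from its mean over groups $l$ and $l+1$. Then
$$\frac{x^\top L_\mu x}{k(k-1)}=\frac n{(R-1)(2g-1)}\sum_l\Sigma_l\ge\frac12\sum_l\Sigma_l .$$
Each $\Sigma_l$ equals the two within-group sums of squares plus $g(\bar x_l-\bar x_{l+1})^2/2$. A path on $R$ vertices has Fiedler value $4\sin^2(\pi/(2R))\ge4/R^2$. Hence $\sum_l\Sigma_l\ge2\|x\|_2^2/R^2$, and $\lambda(\mu)\ge1/R^2$.

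If $\lambda\le1/8$, take the largest even $R$ with $2R^2\le1/\lambda$. Otherwise take $R=2$, in which case $\mu$ is uniform and $\lambda(\mu)>1$. In both cases $\lambda(\mu),\lambda(\mu')\ge\lambda$ and $R^2\ge1/(8\lambda)$. Lemma 1 and (8) give the lower bound for every $n=Rg$ with $g\ge k$. ∎

## Appendix F. Derivations for Table 1

Substituting $u=F(z)$ gives $\alpha_s=\int_0^1f(Q(u))^su^{k-1-s}du$. The function $f(Q(u))$ equals $-u\log u$ for double-exponential noise, $\min\{u,1-u\}$ for Laplace noise, and $1$ for uniform noise. Integration gives the stated values.

**Uniform Distribution.** Failure of B2 would give $k^2-2k-1=0$, which has no integer root.

**Laplace Distribution.** With $X=2^{k-1}$, failure of B2 would give $(k-1)X(X-k)=(k-2)(X-1)^2$. Then $X$ would divide $k-2$, which is impossible for $k\ge3$.

**Gaussian Distribution.** Regard $r=\phi(z)/\Phi(z)$ as a function of $t=-\log\Phi(z)$. Then $k\alpha_s=\mathbf E\,r(T)^s$, where $T$ is exponential with rate $k$.

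Let $Z$ be standard Gaussian. We have $dr/dt=z+\phi(z)/\Phi(z)=\mathbf E[z-Z\mid Z<z]>0$. The derivative of this expression in $z$ is $\operatorname{Var}(Z\mid Z<z)>0$, and $t$ decreases with $z$. Thus $r$ is increasing and strictly concave in $t$, with $r(0+)=0$.

Let $\ell(t)=ct$ satisfy $\mathbf E\,\ell(T)=\mathbf E\,r(T)$. Then $r-\ell$ changes sign once, from positive to negative, at some $t_0$, while $r+\ell$ is increasing. Therefore
$$\mathbf E[r(T)^2-\ell(T)^2]=\mathbf E\big[(r-\ell)(T)\,\big((r+\ell)(T)-(r+\ell)(t_0)\big)\big]<0 .$$
Since $\mathbf E\,\ell(T)^2=2(\mathbf E\,\ell(T))^2$, we obtain $\alpha_2<2k\alpha_1^2$. ∎
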